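# Spectral Multiplicity Caps Sample-wise Multiple Descent in High-Dimensional Linear and Random Features Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many times the test error of ridge regression can rise and fall as the sample grows. The inputs are Gaussian, their covariance has $m$ fixed distinct eigenvalues whose multiplicities grow in proportion, and the labels are a noisy linear function of the inputs. For linear regression with any fixed penalty $\lambda\ge0$, we prove that in all sufficiently large dimensions the exact expected test error, viewed over all sample sizes, has at most $m$ peaks. For random features regression with $\lambda>0$, proportional width, centered features and a Lipschitz activation with nonzero linear part, the bound is $m+1$, with probability tending to one over the weights. In particular, on isotropic inputs such a model never goes beyond triple descent. Both bounds are attained, hold for every alignment of the signal, and count peaks of arbitrarily small height. Finally, for linear regression with $\lambda>0$, we show that the peak and valley heights of the limiting variance can be prescribed freely, and that exactly one spectrum with $m$ eigenvalues realizes each prescription with $m$ peaks.

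## 1 Introduction

Since the work of Belkin et al. (2019), many risk curves have been found to descend more than once. Hastie et al. (2022) and Mei & Montanari (2022) computed the limiting curves of linear and random features regression. Mel & Pennington (2022) and Bach (2024) treated random features and random projections of anisotropic inputs. Chen et al. (2020) showed that the parameter-wise curve of linear regression can follow any pattern of ascents and descents. More recently, Huang et al. (2026) and Moisescu-Pareja & Dohmatob (2026) located additional peaks caused by heterogeneous data.

Multiple descent also occurs when the model is fixed and the sample grows. Nakkiran et al. (2021) observed two peaks for a covariance with two eigenvalues. Mel & Ganguli (2021) and Bodin & Macris (2022) obtained more peaks from several widely separated scales. In random features regression, d'Ascoli et al. (2020) found two peaks even for isotropic inputs. Our starting point is Anonymous (n.d.), which derives the limiting risk for a covariance with $m$ distinct eigenvalues. That paper proves triple descent of the ridgeless variance when $m=2$ and the eigenvalue ratio is large, and it gives numerical examples with three and four eigenvalues.

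These works produce peaks. They leave open whether the peaks they find are all there are. Comparable eigenvalues, an unevenly aligned signal, the penalty and the nonlinearity could each create more, and a sum of a bias and a variance can have more peaks than either term. We show that each eigenvalue accounts for at most one peak and the nonlinearity for at most one more.

Our results differ from the work above in three respects. First, we give sharp upper bounds for the total risk with no separation of scales; we know of no earlier bound of this kind. Second, we treat nonlinear random features, whose covariance has a continuous limiting spectrum. Third, the bounds concern the exact finite-dimensional risk. Convergence to a limit does not give this, since it allows any number of small oscillations.

### 1.1 Problem Setup

**Data Distribution.** Let $\Sigma\in\mathbb R^{d\times d}$ have eigenvalues $\lambda_1>\dots>\lambda_m>0$, with multiplicities $d_i$ and eigenprojections $\Pi_i$. The samples are independent copies of
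$$x\sim\mathcal N(0,\Sigma),\qquad y=x^\top\theta^*+\epsilon,$$
where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$ and $\sigma>0$.

**Asymptotic Regime.** The numbers $m$, $\lambda_i$ and $\sigma$ are fixed. As $d\to\infty$,
$$d_i/d\to w_i>0,\qquad \lambda_i\|\Pi_i\theta^*\|^2\to a_i\in[0,\infty).$$

**Features.** In the *linear model*, $p=d$ and $\varphi(x)=x$. In the *random features model*, $p/d\to\psi\in(0,\infty)$ and
$$\varphi(x)=\sqrt{d/p}\,\Big(g(Wx/\sqrt d)-\mathbb E_x\,g(Wx/\sqrt d)\Big)\in\mathbb R^p .$$
Here $W\in\mathbb R^{p\times d}$ has independent $\mathcal N(0,1)$ entries, and the fixed Lipschitz activation $g$ acts entrywise. The centering has no effect when $g$ is odd.

Let $\chi^2=\sum_iw_i\lambda_i$ and $\xi\sim\mathcal N(0,\chi^2)$. We assume that $g$ has a nonzero linear part, $\mathbb E[\xi g(\xi)]\ne0$, as ReLU and tanh do. By rescaling $g$ and the penalty we may take $\mathbb E[\xi g(\xi)]=\chi^2$. Put $\tau=\operatorname{Var}(g(\xi)-\xi)$, which vanishes exactly when $g$ is affine. In the linear model we set $\tau=0$ and $\psi=\infty$.

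**Ridge Estimator and Minimum-Norm Estimator.** Let $\Phi\in\mathbb R^{n\times p}$ have rows $\varphi(x_i)^\top$. The estimator $\hat v$ minimizes
$$\tfrac1n\|\Phi v-\mathbf y\|^2+\lambda\|v\|^2 .$$
For $\lambda=0$ we take the minimizer of least norm, and for $n=0$ we take $\hat v=0$. Throughout, $\lambda$ is fixed, with **$\lambda\ge0$ in the linear model and $\lambda>0$ in the random features model**. The expected test error is
$$\mathcal E_n=\mathbb E\,(y-\varphi(x)^\top\hat v)^2\in(0,\infty],$$
where the expectation is over the training and test data, with $W$ held fixed. The excess risk is $\mathcal E_n-\sigma^2$.

**Definition 1.** A *turn* of $(\mathcal E_n)_{n\ge0}$ is a sign change in the sequence of its nonzero increments, with $\infty-\infty=0$. A *peak* is a turn from increase to decrease. The turns cut the sequence into monotone stretches, and the decreasing ones are its *descents*.

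A sequence with at most $2k$ turns has at most $k$ peaks and at most $k+1$ descents.

### 1.2 Our Contributions

Put $m^\star=m$ if $\tau=0$, and $m^\star=m+1$ if $\tau>0$.

1. The limiting test error has at most $2m^\star$ critical points, counted with multiplicity (Theorem 1).
2. For large $d$, the exact sequence $(\mathcal E_n)_{n\ge0}$ has at most $m^\star$ peaks. For random features this holds with probability tending to one over $W$ (Theorem 2). The bound is attained (Theorem 3).
3. In the linear model with $\lambda>0$, the limiting variance curves with $m$ peaks correspond one-to-one to the alternating lists of peak and valley heights (Theorem 4).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{Wr}$ for the Wronskian. The positive constants $c,C$ may change from line to line. They do not depend on $n$, $d$ or the running index $k$.

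**The Limiting Curve.** Let $b_i=1/\lambda_i$ and define the rational functions
$$\mu(z)=\tau z+\sum_i\frac{w_iz}{z+b_i},\qquad Q(z)=\sigma^2z+\sum_i\frac{a_ib_iz}{z+b_i},$$
$$\rho=1-\mu/\psi,\qquad h=\rho-\lambda z,\qquad H=\rho Q'-\rho'Q,$$
$$t(z)=\frac{\mu\rho}{h},\qquad E(z)=\frac{H}{z\,h\,(\log t)'}. \tag{1}$$
Let $z_*$ be the positive zero of $h$, with $z_*=\infty$ when $\lambda=0$. Since $t=\mu/(1-\lambda z/\rho)$, we have $t'>0$ on $[0,z_*)$. The range of $t$ on this interval is $[0,\infty)$ if $\lambda>0$, and $[0,1)$ if $\lambda=0$.

**Proposition 1.** *If $z\in(0,z_*)$ and $n/d\to t(z)$, then $\mathcal E_n\to E(z)$. For random features the convergence is in probability over $W$.*

This is a reparametrized form of known asymptotics (Hastie et al., 2022; Mei & Montanari, 2022; Mel & Pennington, 2022). Appendix A gives a proof under our hypotheses.

## 3 Main Results

### 3.1 The Maximal Number of Peaks

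**Theorem 1 (Limiting curve).** *Count zeros with multiplicity.*

1. *If $\lambda>0$, then $E$ is analytic on $[0,z_*]$ and $E'$ has at most $2m^\star$ zeros there.*
2. *In the linear model with $\lambda=0$, $E$ is analytic on $[0,\infty)$ and $E'$ has at most $2m-1$ zeros there.*

The proof writes $1/E=F/q$. The polynomial $q$ contains all the dependence on the signal and the noise, and it has no zeros in a certain complex disc. One derivative of $F$ has constant sign. A generalized Rolle theorem turns these two facts into the count.

**Theorem 2 (Exact test error).**

1. *In the linear model with $\lambda\ge0$, for all sufficiently large $d$, the sequence $(\mathcal E_n)_{n\ge0}$ has at most $2m$ turns, and hence at most $m$ peaks.*
2. *In the random features model with $\lambda>0$, with probability tending to one over $W$, it has at most $2m^\star$ turns. Hence it has at most $m+1$ peaks, and at most $m$ if $g$ is affine.*

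Once $d$ is large, the theorem covers every sample size at once, including $n\ll d$, $n\gg d$ and the interpolation threshold. To prove it we approximate $\hat v$ by gradient descent, whose expected test error is a polynomial in $n/(n+d)$. Markov's inequality then bounds the divided differences of $\mathcal E_n$ of every order. This use of Markov's inequality is adapted from the polynomial method of Chen et al. (2024) for random matrices.

**Corollary 1 (Triple descent is maximal).** *Let $\Sigma=I_d$ in the random features model of Section 1.1. For every width ratio, signal-to-noise ratio and $\lambda>0$, the test error has at most two peaks and three descents, with probability tending to one.*

*Proof.* Take $m=1$ in Theorem 2. ∎

**Theorem 3 (Sharpness).** *Fix $m$, $(w_i)$, $(a_i)$ and $\sigma$.*

1. *For every $\lambda\ge0$ there are eigenvalues for which the linear model has exactly $m$ peaks for all large $d$.*
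2. *For every $\lambda>0$ and $\psi>1$ there are eigenvalues and an odd Lipschitz activation for which the random features model has exactly $m+1$ peaks, with probability tending to one.*

### 3.2 Peak and Valley Heights Determine the Spectrum

In the linear model, the limiting variance is the function $t(z)\mapsto E(z)-\sigma^2$ with all $a_i=0$. The next theorem classifies the variance curves that attain the bound.

**Theorem 4.** *Fix $\lambda>0$, $\sigma>0$ and positive numbers $v_1>v_2<v_3>\dots<v_{2m-1}$. There is exactly one choice of eigenvalues $\lambda_1>\dots>\lambda_m>0$ and positive weights with $\sum_iw_i=1$ for which the successive local extreme values of the limiting variance on $(0,\infty)$ are $v_1,\dots,v_{2m-1}$.*

By Theorem 1, fewer than $m$ eigenvalues cannot produce such a curve. Theorem 4 is a sample-wise counterpart of the design result of Chen et al. (2020). It is also an analogue of the theorem of Davis (1957) on polynomials with prescribed critical values.

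## 4 Conclusion

For Gaussian inputs with $m$ eigenvalue blocks in high dimension, the maximal number of sample-wise peaks is $m$ in linear regression and $m+1$ in ridge regression on centered random features. Our argument does not give an explicit dimension beyond which the bounds hold, and we do not know whether the linear bound holds in every dimension. We have not treated ridgeless random features.

## References

Anonymous. Spectral multiplicity entails sample-wise multiple descent. Manuscript under double-blind review, n.d.

N. Aronszajn and W. F. Donoghue. On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *J. Analyse Math.*, 5, 1956.

F. Bach. High-dimensional analysis of double descent for linear regression with random projections. *SIAM J. Math. Data Sci.*, 6, 2024. Numbering as in arXiv:2303.01372.

M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 116, 2019.

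A. Bodin and N. Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.

C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. arXiv:2008.01036, 2020.

S. d'Ascoli, L. Sagun, and G. Biroli. Triple descent and the two kinds of overfitting: Where & why do they appear? arXiv:2006.03509, 2020.

C. Davis. Extrema of a polynomial. *Amer. Math. Monthly*, 64, 1957.

C. de Boor. How small can one make the derivatives of an interpolating function? *J. Approx. Theory*, 13, 1975.

N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.*, 38, 2010.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

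T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 50, 2022.

K. H. Huang, H. Ye, S. Laha, and M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.

C. Louart, Z. Liao, and R. Couillet. A random matrix approach to neural networks. *Ann. Appl. Probab.*, 28, 2018.

S. Mei and A. Montanari. The generalization error of random features regression: Precise asymptotics and the double descent curve. *Comm. Pure Appl. Math.*, 75, 2022.

G. Mel and S. Ganguli. A theory of high dimensional regression with arbitrary correlations between input features and target functions. In *ICML*, 2021.

G. Mel and J. Pennington. Anisotropic random feature regression in high dimensions. In *ICLR*, 2022.

M.-A. Moisescu-Pareja and E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002, 2026.

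P. Nakkiran, P. Venkat, S. Kakade, and T. Ma. Optimal regularization can mitigate double descent. In *ICLR*, 2021.

G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.*, 24, 1922.

## A The Limiting Test Error

The methods of this appendix are standard: kernel linearization (El Karoui, 2010) and leave-one-out for concentrated vectors (Louart et al., 2018).

Write $\Omega=\mathbb E\varphi\varphi^\top$ and $\omega=\mathbb E\varphi y$. Call a sequence of models *regular* if, for some $K$ independent of $d$, the pair $(\varphi,y)$ is a centered $K$-Lipschitz function of a standard Gaussian vector and $\operatorname{tr}\Omega\ge d/K$. Then $(\varphi,y)$ is uniformly sub-Gaussian, and $\|\Omega\|,\|\omega\|\le C$.

**Lemma 1.** *The linear model is regular. For every $\kappa>0$, if $z>0$ solves $\kappa z=\rho(z)$, then*
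$$\frac1d\operatorname{tr}\Omega(\Omega+\kappa)^{-1}\to\mu(z),\qquad \frac{\mathbb Ey^2-\omega^\top(\Omega+\kappa)^{-1}\omega}{\kappa}\to\frac{Q(z)}{\rho(z)}. \tag{2}$$
*For random features, every sequence of dimensions has a subsequence along which regularity and (2) hold almost surely.*

*Proof.* The linear case is immediate. For random features, the left sides of (2) are locally equi-Lipschitz in $\kappa$. It therefore suffices to prove regularity with probability tending to one, and (2) in probability for each $\kappa$.

Let $\Omega_0=W\Sigma W^\top/p+(\tau/\psi)I$ and $\omega_0=W\Sigma\theta^*/\sqrt p$. We use the following form of the Marchenko–Pastur law (see Bach, 2024, Section 3 and Proposition 1). Let $\kappa'>0$, let $\hat\Sigma=\Sigma^{1/2}W^\top W\Sigma^{1/2}/p$, and let $\beta=\Sigma^{1/2}\theta^*$. Then
$$\tfrac1p\operatorname{tr}(W\Sigma W^\top/p+\kappa')^{-1}\to z,\qquad \kappa'\beta^\top(\hat\Sigma+\kappa')^{-1}\beta\to\sum_i\frac{a_i}{1+\lambda_iz},$$
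where $z>0$ solves $\kappa'z=1-\psi^{-1}\sum_iw_iz/(z+b_i)$. With $\kappa'=\kappa+\tau/\psi$, this equation reads $\kappa z=\rho(z)$. For $(\Omega_0,\omega_0)$, the two limits in (2) are thus $\psi(1-\kappa z)=\mu$ and $Q/(\kappa z)=Q/\rho$.

It remains to compare $(\Omega,\omega)$ with $(\Omega_0,\omega_0)$. Let $s_j^2$ be the variance of $(Wx)_j/\sqrt d$, and let $\Gamma$ be the correlation matrix of $Wx$. With probability tending to one,
$$\|W\|\le C\sqrt d,\qquad \max_j|s_j-\chi|+\max_{j\ne k}|\Gamma_{jk}|\le C\sqrt{\log d/d}.$$
Work on this event. If $c_{l,j}$ are the orthonormal Hermite coefficients of $g(s_j\,\cdot)$, then
$$\Omega_{jk}=\frac dp\sum_{l\ge1}c_{l,j}c_{l,k}\Gamma_{jk}^l,\qquad \omega_j=\frac{c_{1,j}}{s_j}(\omega_0)_j .$$
Uniformly in $j$, we have $c_{1,j}/s_j\to1$ and $\sum_{l\ge2}c_{l,j}^2\to\tau$. This and the bound on $\|W\|$ give regularity and $\|\omega-\omega_0\|\to0$.

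The off-diagonal terms with $l\ge3$ have total operator norm $O(p(\log d/d)^{3/2})$. Hence $\|\Omega-\Omega_0-\Delta\|\to0$, where $\Delta$ is the off-diagonal part of the term $l=2$. Its entries are $O(\log d/d)$, so $\|\Delta\|_F=O(\log d)$ and $\Delta$ does not affect the first limit in (2).

By the resolvent identity, the second limit follows once $\|\Delta f\|\to0$ for $f=(\Omega_0+\kappa)^{-1}\omega_0$. Changing the signs of rows of $W$ preserves its law, the event above and $\Delta$, and it changes the corresponding signs of $f$. The average of $\|\Delta f\|^2$ over these signs is $\sum_{j,k}\Delta_{jk}^2f_k^2=O(\log^2d/d)$. ∎

By the subsequence characterization of convergence in probability, it suffices to prove Proposition 1 and Theorems 2 and 3 along deterministic sequences that are regular and satisfy (2). We fix such a sequence from now on.

Put $N=n+d$ and $G=(\Phi\Phi^\top+n\lambda I)/N$. Let $\mathcal I=\{0,1,2,\dots\}$ if $\lambda>0$. If $\lambda=0$, let $\mathcal I=\{0,\dots,\lfloor(1-\varepsilon)d\rfloor\}$ for a fixed $\varepsilon\in(0,1/4)$. For $1\le n\in\mathcal I$,
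$$\hat v=\Phi^\top G^{-1}\mathbf y/N,\qquad \|\Phi^\top G^{-1}\|^2\le N\|G^{-1}\|. \tag{3}$$

**Lemma 2.** *There is a constant $\Lambda$ such that, for large $d$ and $1\le n\in\mathcal I$,*
$$\mathbb P(cI\preccurlyeq G\preccurlyeq\Lambda I)\ge1-Ce^{-cN},\qquad \mathbb E\|G^{-1}\|^8\le C,\qquad \mathbb E\|G\|^k\le C^k\quad(k\le N).$$

*Proof.* For unit vectors $\alpha,\alpha'$, the variable $\alpha^\top\Phi\alpha'$ is a centered $K$-Lipschitz function of a Gaussian vector. A net argument gives $\mathbb P(\|\Phi\|>C\sqrt N+s)\le e^{-cs^2}$. This proves the upper bounds on $G$.

Let $\lambda>0$. The variable $\|\Phi^\top\alpha\|$ is also $K$-Lipschitz, and its second moment is $\operatorname{tr}\Omega\ge d/K$. So it exceeds $c\sqrt d$ with probability at least $1-2e^{-cd}$. Take a net of the unit sphere of $\mathbb R^n$ with a small constant mesh, which has at most $C^n$ points. A union bound, together with the bound on $\|\Phi\|$, shows that $G\succcurlyeq cI$ with probability $1-Ce^{-cN}$ when $n\le c_0d$, for a small constant $c_0$. For $n>c_0d$, use $G\succcurlyeq(n\lambda/N)I$. The inverse moment follows because $G\succcurlyeq(\lambda/N)I$ always.

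Let $\lambda=0$, so that $\Phi=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Adding rows only decreases the least eigenvalue of $ZZ^\top$, so we may take $n=\max\mathcal I$. Both remaining claims follow from the bound
$$\mathbb P\Big(\|Z^+\|\ge\frac{e\sqrt d}{d-n+1}\,s\Big)\le s^{-(d-n+1)}\qquad(s\ge1,\ d-n\ge4)$$
of Halko et al. (2011, Proposition 10.4). ∎

**Proof of Proposition 1.** Suppose first that $\lambda>0$. Let $S=(\Phi^\top\Phi/n+\lambda)^{-1}$. Define $S_i$ and $\hat v_i$ by deleting sample $i$ and keeping the factor $1/n$. Put $\delta_i=\varphi_i^\top S_i\varphi_i/n$ and $e_i=y_i-\varphi_i^\top\hat v_i$. The Sherman–Morrison formula gives
$$r_i:=y_i-\varphi_i^\top\hat v=\frac{e_i}{1+\delta_i},\qquad S\varphi_i=\frac{S_i\varphi_i}{1+\delta_i},\qquad \hat v-\hat v_i=\frac{S_i\varphi_ir_i}n .$$
Since $\|\hat v_i\|^2\le\|\mathbf y\|^2/(n\lambda)$, every moment of $e_i$ is bounded. Hence $\mathbb E\|\hat v-\hat v_1\|^2\to0$ and $\mathbb Ee_1^2=\mathcal E_n+o(1)$.

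The Gaussian Poincaré inequality gives $\operatorname{Var}(\delta_1\mid S_1)=O(1/n)$. Deleting a sample changes $\operatorname{tr}\Omega S_1$ by at most $\|\Omega\|/\lambda$, so the Efron–Stein inequality gives $\operatorname{Var}\delta_1=O(1/n)$. We may therefore replace $\delta_1$ by $\delta=\mathbb E\delta_1$ in the denominators below. Set $\kappa_d=\lambda(1+\delta)$, which is bounded.

Take the expected trace of $I-\lambda S=\frac1n\sum_iS\varphi_i\varphi_i^\top$ against $A=\Omega(\Omega+\kappa_d)^{-1}$. This gives
$$\frac{\operatorname{tr}A}n=\frac{\mathbb E\operatorname{tr}(\Omega+\kappa_d)AS_1}{n(1+\delta)}+o(1)=1-\frac\lambda{\kappa_d}+o(1).$$
By (1), (2) and the monotonicity of $t$, it follows that $\kappa_d\to\kappa=\rho(z)/z$.

The normal equation $\lambda\hat v=\frac1n\sum_i\varphi_ir_i$, tested against unit vectors, gives $\|(\Omega+\kappa_d)\mathbb E\hat v_1-\omega\|\to0$. The expected minimum of the ridge objective is therefore
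$$T_d(\lambda)=\mathbb Ey_1r_1=\frac\lambda{\kappa_d}\big(\mathbb Ey^2-\omega^\top\mathbb E\hat v_1\big)+o(1)\to\lambda\,\frac{Q(z)}{\rho(z)}.$$

Now vary $\lambda$ with $\lim n/d$ fixed. Since $\partial_\lambda\log t=z/h$, we have $dz/d\lambda=-z/(h(\log t)')$. The functions $T_d$ are concave and their limit is differentiable, so their derivatives converge. As $T_d'=\mathbb E\|\hat v\|^2$,
$$\mathbb Er_1^2=T_d-\lambda T_d'\to\frac{\lambda^2H}{\rho^2}\cdot\frac z{h(\log t)'}.$$
Comparing with $\mathbb Er_1^2=(\lambda z/\rho)^2\mathcal E_n+o(1)$ proves the claim.

For the ridgeless case, choose $\varepsilon<1-t(z)$, and let subscripts denote the penalty. By (3),
$$\|\hat v_\lambda-\hat v_0\|^2\le\lambda^2\|G_0^{-1}\|^3\|\mathbf y\|^2/N.$$
By Lemma 2 the two test errors differ by $O(\lambda)$, uniformly in $d$. Formula (1) is continuous as $\lambda\downarrow0$ at fixed $t<1$, so the claim follows. ∎

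## B Lemmas on Zeros

The next lemma uses the factorization of differential operators due to Pólya (1922).

**Lemma 3.** *Let $J$ be a compact interval and $r\ge1$. Let $q$ be a real polynomial of degree at most $r$ that is positive on $J$ and has no zero in the closed disc with diameter $J$. Let $F$ be real analytic near $J$. Count zeros in $J$ with multiplicity.*

1. *If $F^{(r+1)}>0$ on $J$, then $(F/q)'$ has at most $r$ zeros. If it has exactly $r$, it is positive on the part of $J$ to the right of the last one.*
2. *If $F$ is a polynomial of degree at most $r$ and $F/q$ is not constant, then $(F/q)'$ has at most $r-1$ zeros.*

*Proof.* Choose $(\alpha,\beta)\supset J$ such that $q$ has no zero in the closed disc with diameter $[\alpha,\beta]$. Put $x=(z-\alpha)/(\beta-z)$ and $e_k=(\beta-z)^rx^k$, and write $q=\sum_{k=0}^rq_ke_k$. The polynomial $\sum q_kx^k$ has no zero with $\operatorname{Re}x\ge0$. It is thus a positive constant times a product of linear and quadratic factors with positive coefficients. Hence $q_k\ge0$ and $q_0>0$.

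The Wronskian of increasing powers of $x$ is a positive Vandermonde product times a power of $x$. It stays positive under an increasing change of variable and under multiplication by a common positive function. Therefore, on $J$ and for $0\le j\le r$,
$$V_j:=\operatorname{Wr}(q,e_{r-j+1},\dots,e_r)=\sum_{k\le r-j}q_k\operatorname{Wr}(e_k,e_{r-j+1},\dots,e_r)>0 .$$
Let $\mathcal L_j$ be the monic differential operator of order $j+1$ that annihilates $q,e_{r-j+1},\dots,e_r$. Then $\mathcal L_0F=q(F/q)'$ and $\mathcal L_rF=F^{(r+1)}$. Put $\pi_j=V_j/V_{j-1}=|\mathcal L_{j-1}e_{r-j+1}|$. We have
$$\mathcal L_jF=\pi_j\,(\mathcal L_{j-1}F/\pi_j)',$$
because both sides are monic operators with the same kernel. By Rolle's theorem, each step from $j-1$ to $j$ loses at most one zero. This proves the bound in part 1.

If that bound is attained, every zero of $\mathcal L_jF$ is one supplied by Rolle's theorem. None then lies beyond the last zero of $\mathcal L_{j-1}F$. By descending induction from $\mathcal L_rF>0$, the function $\mathcal L_{j-1}F/\pi_j$ increases after its last zero, and so is positive there.

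For part 2, take the least $j$ with $\mathcal L_jF\equiv0$, so that $1\le j\le r$. Then $\mathcal L_{j-1}F$ is a nonzero multiple of $\pi_j$ and has no zeros. Thus $\mathcal L_0F$ has at most $j-1$. ∎

The functions $\mu$ and $Q$ map the upper half-plane into itself, and have positive derivative on the real line away from their poles. All zeros of $\mu$, $Q$ and $\rho$ are therefore real and simple. Let $z_0$ be the positive zero of $\rho$, or $\infty$ if there is none.

**Lemma 4.** *If $0<z_1<z_0$, then $H$ is positive on $[0,z_1]$ and has no zero in the closed disc with diameter $[0,z_1]$.*

*Proof.* Positivity is clear, since $\rho,Q'>0$ and $-\rho',Q\ge0$ on $[0,z_1]$.

Each component of $\{Q<0\}\subset\mathbb R$ runs from a pole, or from $-\infty$, to a zero. Each component of $\{\rho<0\}$ runs from a zero, or from $-\infty$, to a pole or to $+\infty$. Every zero and pole occurs once as an endpoint. Since $\int_\alpha^\beta(z-x)^{-2}dx=(z-\beta)^{-1}-(z-\alpha)^{-1}$, we obtain
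$$\frac H{\rho Q}=\frac{Q'}Q-\frac{\rho'}\rho=\int_{\mathbb R}\frac{\mathbf 1\{Q(x)<0\}+\mathbf 1\{\rho(x)<0\}}{(z-x)^2}\,dx. \tag{4}$$
This is an instance of the exponential representation of Aronszajn & Donoghue (1956). The numerator vanishes on $(0,z_0)$ and is positive just to the left of $0$.

By conjugation, it suffices to consider a point $z$ of the disc with $\operatorname{Im}z>0$. Let $\vartheta_1=\arg z$. Let $\vartheta_2=-\arg(z_0-z)$, or $0$ if $z_0=\infty$. The point $z$ lies in the open disc with diameter $(0,z_0)$, which is the right half-plane if $z_0=\infty$. Hence $\vartheta_1+\vartheta_2<\pi/2$.

For every real $x\notin(0,z_0)$, the argument of $(z-x)^{-2}$ lies in $[-2\vartheta_1,2\vartheta_2]$. This sector has opening less than $\pi$, so the integral in (4) is not zero. ∎

## C Proof of Theorem 1

Let $J=[0,z_*]$ if $\lambda>0$. Otherwise let $J=[0,z_1]$ with $z_1>0$ arbitrary. In both cases $J\subset[0,z_0)$. Put $B=\prod_i(z+b_i)$ and
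$$q=B^2H,\qquad F=B^2\,z\,h\,(\log t)'=zB^2\Big(\frac{h\mu'}\mu+\frac{h\rho'}\rho-h'\Big),$$
so that $1/E=F/q$. The function $F$ is positive on $J$, including the endpoints, because $F(0)=B(0)^2$ and $F(z_*)=-z_*h'(z_*)B(z_*)^2$.

**The denominator.** The functions $\rho$ and $Q$ have at most simple poles, located at the points $-b_i$, and they grow at most linearly. The leading terms cancel in their Wronskian $H$. So $H$ has at most double poles and is bounded at infinity. Thus $q$ is a polynomial of degree at most $2m$, and $E=q/F$ is analytic on $J$. By Lemma 4, $q$ satisfies the hypotheses of Lemma 3 with $r=2m^\star$.

**The numerator.** The factor $zB^2$ removes the poles at $0$ and at the points $-b_i$. The remaining poles of $F$ are simple. They lie at the nonzero zeros $\zeta$ of $\mu\rho$, and have residue $\zeta h(\zeta)B(\zeta)^2$. Every residue is negative:

- If $\mu(\zeta)=0$, then $\zeta<0$ and $h(\zeta)=1-\lambda\zeta>0$.
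- If $\rho(\zeta)=0$, then we are in the random features model and $\zeta h(\zeta)=-\lambda\zeta^2<0$.

Also $F=O(z^{2m+1})$ at infinity. Consequently
$$F=P+\sum_\zeta\frac{c_\zeta}{\zeta-z},\qquad c_\zeta>0,\qquad\deg P\le2m+1,$$
where $P$ is a polynomial and every $\zeta$ is real and outside $J$. Differentiating gives
$$F^{(2m^\star+1)}=P^{(2m^\star+1)}+(2m^\star+1)!\sum_\zeta\frac{c_\zeta}{(\zeta-z)^{2m^\star+2}}. \tag{5}$$
The exponent is even, so every term of the sum is positive on $J$.

**The case $\lambda>0$.** If $\tau>0$, the first term of (5) vanishes. The sum is not empty, since $\mu$ has $m$ negative zeros. If $\tau=0$, then $\mu\rho$ is bounded at infinity and $h\sim-\lambda z$. Hence $(\log t)'\sim-k/z$ for an integer $k\ge1$, and $P$ has leading term $k\lambda z^{2m+1}$. In both cases (5) is positive on $J$. Lemma 3 proves part 1.

**The case $\lambda=0$.** Here $F=zB^2\mu'/\mu=O(z^{2m-1})$. If $m=1$, then $F$ is a linear polynomial and $q$ is quadratic, so the second part of Lemma 3 gives the claim.

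If $m\ge2$, then $\mu$ has a negative zero and (5) is positive. Since $E\ge\sigma^2\mu/(z\mu')\to\infty$, there are arbitrarily large $z_1$ with $(1/E)'(z_1)<0$. For such $z_1$ the equality case of Lemma 3 is excluded, which leaves at most $2m-1$ zeros. ∎

## D Lemmas on the Exact Test Error

Put $u_n=n/(n+d)$.

**Lemma 5.** *For each $j\ge0$ there is a constant $C_j$ such that, for large $d$, every divided difference of the data $(u_n,\mathcal E_n)_{n\in\mathcal I}$ at $j+1$ consecutive nodes has absolute value at most $C_j$.*

*Proof.* **Approximation.** With $\Lambda$ from Lemma 2, consider the gradient descent iterates
$$v^{(k)}=\frac1\Lambda\sum_{i<k}\Big(\big(1-\tfrac{\lambda u_n}\Lambda\big)I-\frac{\Phi^\top\Phi}{\Lambda N}\Big)^i\,\frac{\Phi^\top\mathbf y}N .$$
For $n=0$ they equal $\hat v=0$. For $n\ge1$ we have $\hat v-v^{(k)}=\Phi^\top G^{-1}(I-G/\Lambda)^k\mathbf y/N$. By (3),
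$$\|\hat v-v^{(k)}\|^2\le\|G^{-1}\|\,\|I-G/\Lambda\|^{2k}\,\|\mathbf y\|^2/N.$$
Let $0\le k\le\sqrt N$. The event of Lemma 2 contributes at most $Ce^{-ck}$ to the expectation. By Hölder's inequality, its complement contributes at most $C^{k+1}e^{-cN}$. So $\mathbb E\|\hat v-v^{(k)}\|^2\le Ce^{-ck}$, and in particular $\mathbb E\|\hat v\|^2\le C$. The expected test error of $v^{(k)}$ is therefore within $Ce^{-ck}$ of $\mathcal E_n$.

**Polynomiality.** Expand the expected test error of $v^{(k)}$. Each term has at most $2k$ factors that depend on $n$. Each such factor is either $1-\lambda u_n/\Lambda$ or a sum over the samples divided by $N$. In a product of $s$ such sums, group the indices according to which ones coincide. The expectation becomes a combination of the quantities $n(n-1)\cdots(n-l+1)/N^s$ with $l\le s$, whose coefficients do not depend on $n$. Now
$$\frac{n-i}N=u_n-\frac{i(1-u_n)}d,\qquad\frac1N=\frac{1-u_n}d .$$
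So the expected test error of $v^{(k)}$ equals $P_k(u_n)$, where $P_k$ is a polynomial of degree at most $2k$ that depends on $d$ but not on $n$. We have $P_0=\mathbb Ey^2$ and
$$|\mathcal E_n-P_k(u_n)|\le Ce^{-ck}\qquad(n\in\mathcal I,\ k\le\sqrt N). \tag{6}$$

**Derivatives.** Let $D_k=P_k-P_{k-1}$ for $k\ge1$. If $\lambda>0$, put $I_k=[1-d/\max(d,50k^2),\,1]$. If $\lambda=0$, consider only $k$ with $50k^2\le d$, and put $I_k=[0,u_{\max\mathcal I}]$, which has length at least $1/3$.

In both cases $|I_k|\ge1/(50k^2)$. Since $u_{n+1}-u_n=d/(N(N+1))$, every point of $I_k$ is within $|I_k|/(16k^2)$ of a node in $I_k$. At those nodes, (6) gives $|D_k|\le Ce^{-ck}$.

Markov's inequality states that $\sup_I|D'|\le2(\deg D)^2|I|^{-1}\sup_I|D|$ for a polynomial $D$ on an interval $I$. It gives $\sup_{I_k}|D_k|\le Ce^{-ck}+\frac12\sup_{I_k}|D_k|$. Applying it $j$ more times, we get
$$\sup_{I_k}|D_k^{(j)}|\le C_jk^{4j}e^{-ck}. \tag{7}$$

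**Conclusion.** Consider the nodes $u_n,\dots,u_{n+j}$ and let $k_*=\lfloor\sqrt N/10\rfloor$. These nodes lie in $I_k$ for every $k\le k_*$. The bounds (7) are summable in $k$, so the divided difference of $P_{k_*}$ is at most $C_j$. The nodes are at least $(N+j)^{-2}$ apart. By (6), the divided difference of the remainder is at most $C(j+1)(N+j)^{2j}e^{-c\sqrt N}$, which is bounded. ∎

**Lemma 6.** *For large $d$, the sequence $(\mathcal E_n)_{n\in\mathcal I}$ has at most $2m^\star$ turns if $\lambda>0$, and at most $2m-1$ turns if $\lambda=0$.*

*Proof.* Let $\nu$ be the claimed bound. Let $U=[0,1]$ if $\lambda>0$, and $U=[0,\frac{1-\varepsilon}{2-\varepsilon}]$ otherwise. The map $z\mapsto u=t/(1+t)=\mu\rho/(\mu\rho+h)$ is analytic with positive derivative on $[0,z_*)$. The same holds at $z_*$ when it is finite, where the derivative is $-h'/(\mu\rho)$. So $f(u)=E(z)$ is analytic on $U$. By Theorem 1, $f'$ has at most $\nu$ zeros in $U$, counted with multiplicity.

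Suppose that there are at least $\nu+1$ turns for infinitely many $d$. If $\lambda>0$, keep a finite initial segment of $\mathcal I$ that contains $\nu+1$ turns and has length at least $d^2$. If $\lambda=0$, keep all of $\mathcal I$.

We use Favard's interpolation theorem (see de Boor, 1975). For each $j$ there is a constant $K_j$ such that any finite data set has an interpolant in $W^{j,\infty}$ whose $j$th derivative is bounded by $K_j$ times the largest absolute $j$th divided difference at consecutive nodes. Apply it with $j=\nu+2$, and extend the interpolant $f_d$ beyond the last node by its Taylor polynomial of degree $\nu+1$.

By Lemma 5, $f_d^{(\nu+2)}$ and the values of $f_d$ at the nodes are uniformly bounded. The nodes become dense in $U$, so the lower derivatives are uniformly bounded too. By the Arzelà–Ascoli theorem, a subsequence converges in $C^{\nu+1}(U)$. By Proposition 1, its limit is $f$.

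Each $f_d'$ has at least $\nu+1$ distinct zeros in $U$. Pass to a subsequence along which $\nu+1$ of them converge. If $l$ of them tend to the same point, Rolle's theorem shows that $f'$ vanishes there to order at least $l$. Thus $f'$ has at least $\nu+1$ zeros, a contradiction. ∎

**Lemma 7.** *In the linear model with $\lambda=0$, there is $\varepsilon\in(0,1/4)$ such that, for large $d$, the sequence $\mathcal E_n$ is strictly increasing on $(1-2\varepsilon)d\le n\le d-2$, infinite for $|n-d|\le1$, and strictly decreasing for $n\ge d+2$.*

*Proof.* Write $\Phi=Z\Sigma^{1/2}$. The inverse Wishart mean gives $\mathcal E_n=\sigma^2+\sigma^2d/(n-d-1)$ for $n\ge d+2$. For $|n-d|\le1$ we have $\mathcal E_n\ge c\,\mathbb E\|Z^+\|_F^2=\infty$.

Let $n\le d-2$. Let $\mathsf P_n$ and $\mathsf P_Z$ be the projections onto the row spaces of $\Phi$ and $Z$. Then $\Phi^+=\mathsf P_n\Sigma^{-1/2}Z^+$ and $\mathsf P_n\Sigma^{-1/2}(I-\mathsf P_Z)=0$. By rotation invariance, $\mathbb E[Z^+Z^{+\top}\mid\mathsf P_Z]=\mathsf P_Z/(d-n-1)$. Hence
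$$\mathcal E_n=\sigma^2+\mathbb E\,\beta_n^\top\Sigma\beta_n+\frac{\sigma^2Y_n}{d-n-1},$$
where $\beta_n=(I-\mathsf P_n)\theta^*$ and $Y_n=\mathbb E\operatorname{tr}(\Sigma\mathsf P_n\Sigma^{-1}\mathsf P_n)\ge cn$.

Put $k=d-n\ge3$. Adding a sample gives $\mathsf P_{n+1}=\mathsf P_n+ee^\top$ for a unit vector $e$, so $|Y_{n+1}-Y_n|\le C$. Given the first $n$ samples, $e$ is the direction of a centered Gaussian vector in a $k$-dimensional space, whose covariance has eigenvalues in $[\lambda_m,\lambda_1]$. In its eigenbasis, the conditional mean of $ee^\top$ is diagonal with entries at most $\lambda_1/(\lambda_mk)$. Since $\beta_{n+1}=\beta_n-ee^\top\beta_n$, the bias changes by at least $-2\,\mathbb E\beta_n^\top\Sigma ee^\top\beta_n\ge-C/k$. Therefore
$$\mathcal E_{n+1}-\mathcal E_n\ge\frac{\sigma^2Y_n}{(k-1)(k-2)}-\frac Ck\ge\frac{cn}{k^2}-\frac Ck .$$
This is positive for $k\le2\varepsilon d$ when $\varepsilon$ is small. ∎

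## E Proof of Theorem 2

For $\lambda>0$, the theorem is Lemma 6 together with the subsequence reduction after Lemma 1.

For $\lambda=0$, take $\varepsilon$ from Lemma 7. By Lemma 6 there are at most $2m-1$ turns in $\mathcal I$. By Lemma 7 the last increment in $\mathcal I$ is positive, and exactly one turn follows it. ∎

## F Proof of Theorem 3

Take $\tau=0$ in the linear model and $\tau=1$ for random features. Let $A=\sigma^2+\sum_ia_i$, so that $\sigma^2\le Q'\le Q/z\le A$ for $z>0$. At $\lambda=0$, expression (1) becomes
$$E^0(z)=\frac{Q'\mu}{z\mu'}+\frac Qz\cdot\frac\mu{\psi-\mu}\qquad(0<z<z_0),$$
where the second term is zero if $\psi=\infty$. Choose $b_i=\delta^{2(m+1-i)}$ and let $\delta\downarrow0$.

- At $z=b_i$ we have $z\mu'\ge w_i/4$ and $\mu\le1+o(1)$, so $E^0$ stays bounded.
- At $z=b_i/\delta$ we have $\mu\ge w_1/2$ and $z\mu'\to0$, so $E^0\to\infty$.
- If $\tau=1$, then $E^0$ also stays bounded at $z=(\psi-1)/2$. For each fixed $\delta$, it tends to infinity as $z\uparrow z_0$.

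For a small fixed $\delta$, we thus have a level $A'>2A$ and $2m^\star$ increasing points of $(0,z_0)$ at which $E^0$ is alternately below and above $A'$, starting below.

For small $\lambda>0$, these points lie in $(0,z_*)$ and $E$ satisfies the same inequalities. At $z_*$ we have $E=(\rho Q'-\rho'Q)/(\rho-z\rho')$. This is a convex combination of $Q'$ and $Q/z$, so it is at most $A$. Thus $E$ returns below $A'$. In the ridgeless linear model the same role is played by $\mathcal E_{2d}\to2\sigma^2$. By Proposition 1, the exact sequence has at least $m^\star$ peaks for large $d$. By Theorem 2 it has no more.

Multiplying $\lambda_1,\dots,\lambda_m,\tau,\lambda$ by a common factor, with the $a_i$ fixed, leaves the curve $(t,E)$ unchanged. So every $\lambda>0$ can be reached. Finally, any $\tau>0$ is realized by $g(s)=s+\alpha(\sin s-\alpha's)$, with $\alpha'=\mathbb E[\xi\sin\xi]/\chi^2$ and a suitable $\alpha$. ∎

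## G Proof of Theorem 4

**Coordinates.** We can write
$$\frac{\mu(z)}z=\sum_i\frac{w_i\lambda_i}{1+\lambda_iz}=\mathrm{const}\cdot\frac{\prod_{i<m}(1+\nu_iz)}{\prod_{i\le m}(1+\lambda_iz)},\qquad\lambda_1>\nu_1>\lambda_2>\dots>\lambda_m>\nu_m:=0 .$$
Conversely, by partial fractions, every such interlacing list comes from exactly one vector of positive weights with sum one.

Put $e^s=z/(1-\lambda z)$. Then $t$ is a constant multiple of $e^s\prod_i\frac{1+(\lambda+\nu_i)e^s}{1+(\lambda+\lambda_i)e^s}$, and (1) reads $\sigma^2/E=d\log t/ds$. With $L(s)=e^s/(1+e^s)$, it follows that
$$\Psi(s):=1-\frac{\sigma^2}E=\sum_{j=1}^{2m}(-1)^{j-1}L(s-x_j)=\int_{\mathcal S}L'(s-x)\,dx.$$
Here $x_{2i-1}=-\log(\lambda+\lambda_i)$, $x_{2i}=-\log(\lambda+\nu_i)$ and $\mathcal S=\bigcup_i[x_{2i-1},x_{2i}]$. The point $x_{2m}=-\log\lambda$ is fixed. So spectra correspond one-to-one to gap vectors $\gamma=(x_{j+1}-x_j)_j\in(0,\infty)^{2m-1}$.

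We use the following fact.

(∗) *A nontrivial combination of $k$ distinct translates of $L'$ has at most $k-1$ real zeros, counted with multiplicity.*

Indeed, in the variable $\zeta=e^s$ such a combination equals $\zeta(F/q)'$, with $q=\prod_j(\zeta+e^{x_j})$ and $\deg F\le k$. The second part of Lemma 3 applies on every compact subinterval of $(0,\infty)$.

Let $\mathcal U$ be the set of $\gamma$ for which $\Psi$ has $2m-1$ critical points $s_1<\dots<s_{2m-1}$. By (∗) they are nondegenerate, so $\mathcal U$ is open. Let $\mathcal A$ be the convex open set of lists $y_1>y_2<\dots<y_{2m-1}$ in $(0,1)$. Since $0<\Psi<1$ and $\Psi(\pm\infty)=0$, the formula $\Theta(\gamma)=(\Psi(s_i))_i$ defines a smooth map $\mathcal U\to\mathcal A$. The variance equals $\sigma^2\Psi/(1-\Psi)$, so the theorem says that $\Theta$ is bijective.

**The map is a local diffeomorphism.** At a critical point, $\partial\Theta_i/\partial x_j=(-1)^jL'(s_i-x_j)$. By (∗), this matrix with $1\le i,j\le2m-1$ is invertible.

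**The map is proper.** Suppose $\Theta(\gamma^{(k)})\to(y_i)\in\mathcal A$, and translate so that $s_1=0$. On $[s_1,s_{2m-1}]$, the functions $\Psi$ stay uniformly away from $0$ and $1$. On the other hand, at distance at least $R$ from all the $x_j$, the value of $\Psi$ is within $2e^{-R}$ of $0$ or $1$. Hence $s_{2m-1}$ is bounded.

Along a subsequence, the $s_i$ converge in $\mathbb R$ and the $x_j$ converge in $[-\infty,\infty]$. Then $\Psi$ converges locally in $C^1$ to a function $\Psi_\infty$. The limits of the $s_i$ are distinct critical points of $\Psi_\infty$, because $y_i\ne y_{i+1}$. The derivative $\Psi_\infty'$ is a combination of translates of $L'$ by the finite limits of the $x_j$. This combination is nontrivial, since otherwise $\Psi_\infty$ would be a constant integer. By (∗), there must be $2m$ distinct finite limits. So the subsequence converges in $\mathcal U$.

A proper local diffeomorphism into a connected open set has the same finite number of preimages over every point. It remains to count the preimages of $(1-\varepsilon,\varepsilon,1-\varepsilon,\dots,1-\varepsilon)$ for one small $\varepsilon$.

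**All gaps of a preimage are large.** Fix $R$. As $\varepsilon\to0$, the set $\mathcal S$ fills all but $o(1)$ of $[s_i-2R,s_i+2R]$ for odd $i$, and only $o(1)$ of it for even $i$. So the windows $[s_i-R,s_i+R]$ are eventually disjoint. Each contains an interval of length $R/(m+1)$, which lies in $\mathcal S$ for odd $i$ and outside $\mathcal S$ for even $i$. These $2m-1$ intervals occupy distinct cells $[x_j,x_{j+1}]$, and hence all of them. Thus all gaps tend to infinity, uniformly over the preimages.

**There is exactly one preimage with large gaps.** Put $\eta_j=e^{-\gamma_j/2}$ and $s=(x_i+x_{i+1})/2+v$. The quantity $1-\Psi(s)$ for odd $i$, or $\Psi(s)$ for even $i$, equals
$$\sum_{j\le i}(-1)^{i-j}L(x_j-s)+\sum_{j>i}(-1)^{j-i-1}L(s-x_j).$$
We have $e^{x_j-s}=\eta_ie^{-v}\prod_{j\le l<i}\eta_l^2$ for $j\le i$, and $e^{s-x_j}=\eta_ie^{v}\prod_{i<l<j}\eta_l^2$ for $j>i$. So this quantity equals $\eta_iA_i(v,\eta)$, where $A_i$ is analytic near $(0,0)$ and $A_i(v,0)=2\cosh v$.

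By the implicit function theorem, $A_i(\cdot,\eta)$ has a critical point $\bar v_i(\eta)$ near $0$ that depends analytically on $\eta$. For small positive $\eta$ this gives $2m-1$ distinct critical points of $\Psi$, and by (∗) there are no others. The equations for a preimage are therefore
$$\eta_iA_i(\bar v_i(\eta),\eta)=\varepsilon\qquad(1\le i\le2m-1).$$
The left side vanishes at $\eta=0$ and has derivative $2I$ there. By the inverse function theorem, for small $\varepsilon$ there is exactly one solution near $0$. Its entries are positive because $A_i>0$ there. Hence $\Theta$ is bijective. ∎
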